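# Round–Time Trade-off of Deadline-Scheduled Federated SGD: Exact Exponents for Predetermined Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synchronous federated learning (FL) is often limited both in rounds and in total time. ADEL-FL meets the two budgets by scheduling deadlines and batch sizes for a momentum-free layer-wise update, with deadlines constrained to be non-increasing. We determine how far this approach can be improved on smooth strongly convex objectives with condition number $\kappa$ and bounded gradient variance. We consider predetermined schedules whose learning rates are at most $3/4$ of the inverse strong convexity constant and which, with probability at least $1/2$, deliver a complete gradient in every round. System parameters are fixed, the error is truncated at its initial bound, and rates are stated for the noise-dominated regime, up to $\kappa^{o(1)}$ and logarithmic factors. With non-increasing deadlines, reducing the number of rounds from $\kappa$ to $\kappa/A$, for $A\le\kappa^{0.2135\ldots}$, multiplies the optimal training time by $A^{3.6825\ldots}$, and equal deadlines attain this. With unrestricted deadlines we obtain the entire trade-off curve, which is nonlinear and lower by a factor of at least $A$. At the smallest feasible round count, $\kappa^{0.7864\ldots}$, the two time overheads are $\kappa^{0.7864\ldots}$ and $\kappa^{0.5728\ldots}$.

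## I. Introduction

Federated learning trains a shared model on data that remain with the users [1]. In its synchronous form, a server broadcasts the model, collects local gradients and takes one step per round. Slow users, known as stragglers, delay every round in which the server waits for them.

A deadline removes this delay at the price of discarding late updates [2]. Layer-wise aggregation recovers part of the discarded work, since an interrupted backpropagation still provides gradients for the last layers [3]. ADEL-FL, proposed by Goren, Lang, Shlezinger and Cohen [4], also chooses the deadlines and a batch scale so as to minimize a bound on the final error, given budgets on rounds and time.

The analysis in [4] requires non-increasing deadlines and learning rates of at most $1/(4\rho_s)$, where $\rho_s$ is the smoothness constant. Its bound therefore needs order $\kappa$ rounds to halve the initial error. It does not show what is possible with fewer rounds, or what the monotonicity constraint costs.

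With exact gradients, fewer rounds do suffice. The silver schedule of Altschuler and Parrilo [5] uses occasional long steps and needs order $\kappa^{x_s}$ rounds, where
$$x_s=\frac{\log 2}{\log(1+\sqrt2)}=0.7864\ldots$$
Rules for composing such schedules appear in [6], [7]. Following the lower bound of Ma and Chen [8], the silver exponent was shown to be optimal by Ye and Liu [9], [10], and the rate was shown to be sharp up to constants by Jeong and Hong [11].

Long steps also amplify noise. Learning-rate design for stochastic gradient descent (SGD) under a fixed variance bound is studied in [12], [13] for strongly convex objectives and in [14], [15] for convex ones. Deadline scheduling adds another decision, because the time given to a round determines the variance of its gradient. The title of the recent preprint [16] suggests a related question. We have not had access to its text and cannot rule out overlap with it.

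We optimize learning rates, batch sizes and deadlines jointly, and determine the optimal exponents with and without the monotonicity constraint.

### Summary of Contributions

All statements concern the schedules and error criterion of Section II.

- **Lower bounds:** For every round budget between $\kappa^{x_s}$ and $\kappa$, we bound the necessary training time, both for unrestricted and for non-increasing deadlines. The main tool is a two-exponent inequality whose extremal cases are triangulations of a polygon.
- **Matching schedules:** We attain both bounds up to $\kappa^{o(1)}$ and logarithmic factors when noise dominates the training time. The schedules are recursive, and each split depends on how strongly its noise will later be amplified.
- **The cost of monotonicity:** Non-increasing deadlines give no polynomial gain over equal deadlines. With $\kappa/A$ rounds, unrestricted deadlines gain a factor of at least $A$, to the same precision.

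Section II presents the model, Section III states the results, and Section IV concludes. The proofs are in the appendix.

## II. Preliminaries and Problem Formulation

### A. Federated Learning

The server minimizes $F=\frac1U\sum_{u=1}^U F_u$ over models $w=(w^1,\dots,w^L)$ with $L$ layers. Let $w_{\rm opt}$ be the minimizer. In round $t$, user $u$ works on a gradient estimate $g_{u,t}$ at $w_t$. If $\mathcal U_t^l$ is the set of users that deliver layer $l$, then
$$w_{t+1}^l=w_t^l-\frac{\eta_t^l}{|\mathcal U_t^l|}\sum_{u\in\mathcal U_t^l}g_{u,t}^l. \tag{1}$$
The layer is unchanged if $\mathcal U_t^l$ is empty. The rule of [3], [4] is the case $\eta_t^l=\eta_t/\Pr(\mathcal U_t^l\ne\emptyset)$.

We allow any finite dimension and make two assumptions.

- **A1 (Convexity and smoothness).** Each $F_u$ is $\rho_c$-strongly convex and $\rho_s$-smooth, and $\|w_1-w_{\rm opt}\|^2\le\Delta$. We write $\kappa=\rho_s/\rho_c$.
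- **A2 (Variance).** The estimate $g_{u,t}$ averages $S_t^u\ge1$ sample gradients. Samples are independent given the past. The law of a sample depends only on $u$ and $w_t$, and it has mean $\nabla F_u(w_t)$ and variance at most $\sigma^2$.

We omit the global gradient bound of [4], which is incompatible with strong convexity on the whole space [17].

### B. Computation and Communication Heterogeneity

We use the timing model of [4].

- **B1 (Computation).** User $u$ processes layers $L,\dots,1$ in order. In round $t$, each layer takes an exponential time with mean $S_t^u/P_u$. These times are independent of each other and of the samples.
- **B2 (Communication).** Round $t$ lasts $T_t$. User $u$ delivers the layers that it completes within $T_t-B_u$.

The system parameters $U,L,P_u,B_u$ are fixed. Constants denoted by $C$ may depend on them and on the exponents under discussion, but not on $\rho_c,\rho_s,\sigma,\Delta$ or the target error $\varepsilon$.

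### C. Problem Formulation

A *schedule* consists of a number of rounds $R$ and deterministic values $T_t,S_t^u,\eta_t^l$, chosen before training. Its total time is $T=\sum_tT_t$. We impose two requirements.

- **R1 (Learning rates).** $0<\eta_t^l\le 3/(4\rho_c)$. This cap is $3\kappa$ times the one in [4].
- **R2 (No empty rounds).** With probability at least $1/2$, $\mathcal U_t^1\neq\emptyset$ for all $t$.

The *risk* of a schedule is the supremum, over instances satisfying A1–A2, of
$$\mathbb E\min\{\|w_{R+1}-w_{\rm opt}\|^2,\Delta\}.$$
A lower bound on the risk also bounds the untruncated objective of [4, Problem 1]. Conversely, projecting the output onto the ball of radius $\sqrt\Delta$ about $w_1$ makes the untruncated error at most four times the risk.

We measure time against the statistical scale $T_0=\sigma^2/(\rho_c^2\varepsilon)$.

**Problem 1.** Given $R=\kappa^x$ rounds, find the smallest exponent $z$ for which time $T=\kappa^zT_0$ suffices to attain risk $\varepsilon$.

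## III. The Round–Time Trade-off

### A. The Optimal Exponents

For $\lambda\ge1$, let $\mathcal A_\lambda$ be the set of pairs $(\gamma,q)$ with $0<\gamma\le q\le1$ such that
$$r_1^{\,q}+r_2^{\,\gamma}\ge1\quad\text{whenever } r_1,r_2>0,\ \ r_1+r_2+\lambda r_1r_2=1. \tag{2}$$
Write $\mathcal A=\mathcal A_1$. For $x\in[x_s,1]$, define
$$z_{\rm free}(x)=\sup_{(\gamma,q)\in\mathcal A,\ \gamma<q}2\Big(x-\frac{x-\gamma}{q-\gamma}\Big),\qquad z_{\rm mono}(x)=\frac{x_s}{1-x_s}(1-x). \tag{3}$$
These functions answer Problem 1 for unrestricted and for non-increasing deadlines, respectively.

**Proposition 1.** *The set $\mathcal A$ contains $(x_s,x_s)$, and all its elements satisfy $\gamma+q\le2x_s$. The function $z_{\rm free}$ is convex and continuous, with*
$$z_{\rm free}(x_s)=2x_s-1,\qquad z_{\rm free}(1)=0,\qquad \lim_{x\uparrow1}\frac{z_{\rm free}(x)}{1-x}=2.$$
*For $x_s\le x<1$,*
$$2(1-x)<z_{\rm free}(x)\le z_{\rm mono}(x)-(1-x).$$

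### B. Deriving the Lower Bound

The hard instances use only the first layer, so we write $\eta_t=\eta_t^1$. Rescale the objective so that $\rho_s=3$, and put $\mu=\rho_c=3/\kappa$. This leaves $T_0$ unchanged.

Fix $\lambda\in(1,2]$ and a small $\delta>0$. Call round $t$ *long* if $\eta_t\ge\delta^{-3}$, and *short* otherwise. A *chain from* $t\in\{0,\dots,R\}$ is a sequence $t=j_0<j_1<\dots<j_k\le R$, with $k\ge0$, in which $j_1,\dots,j_k$ are long and every gap
$$s_i=\sum_{j_{i-1}<l<j_i}\eta_l$$
is at most $2/\mu$. Define
$$K_t=\prod_{l>t}(1-\mu\eta_l)\cdot\max_{\text{chains from }t}\ \prod_{i=1}^k\frac{\eta_{j_i}}{\lambda(s_i+2\delta\eta_{j_i})}. \tag{4}$$

The first lemma shows that a displacement created in round $t$ can be multiplied by $K_t$ before training ends.

**Lemma 1 (Amplification).** *There is $\delta_0(\lambda)>0$ such that the following holds under R1 whenever $\mu\le\delta\le\delta_0$. For every $t$ and $\tau>0$, there is a $\mu$-strongly convex, $3$-smooth function, minimized at $0$, on which exact gradient steps $\eta_{t+1},\dots,\eta_R$ started at $\tau e_1$ end at distance at least $\tau K_t$ from $0$.*

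Chaining selected long steps goes back to [8], and bending the trajectory with gradients on a circular arc is due to [9]. The strongly convex deterministic problem is treated in [10]. Lemma 1 is a variant of these constructions, which we prove in the form needed here.

A single noisy instance can exploit all the factors $K_t$ simultaneously.

**Lemma 2 (Noise budget).** *Let $\mu\le\delta\le\delta_0$ and $\sigma>0$. If a schedule satisfies R1–R2 and has risk at most $\varepsilon\le\Delta/(10^4U^2)$, then*
$$K_0\le e^{-4},\qquad \sum_{t=1}^R\frac{(\eta_tK_t)^2}{T_t}\le\frac{C\varepsilon}{\sigma^2}. \tag{5}$$

It remains to show that a schedule with few rounds must have large values of $\eta_tK_t$. The deterministic argument of [9] splits an extremal schedule recursively and tracks one exponent. Here both the number of steps and their amplification must be tracked.

**Lemma 3 (Triangulation inequality).** *Let $b_1,\dots,b_n>0$ and $y_0,\dots,y_{n-1}\ge0$. Suppose that, for all $0\le i<k\le n$,*
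$$b_ky_i\le d(i,k):=\sum_{i<l\le k}b_ly_{l-1}+\lambda\sum_{i<l<k}b_ly_l. \tag{6}$$
*Then, for every $(\gamma,q)\in\mathcal A_\lambda$ and all $i<k$,*
$$b_k^{\,q}y_i^{\,\gamma}\le\sum_{i<l\le k}b_l^{\,q}y_{l-1}^{\,\gamma}. \tag{7}$$

**Lemma 4 (Moment bound).** *Fix $(\gamma,q)\in\mathcal A_\lambda$, let $\delta=(\log\kappa)^{-2/\gamma}$, and let $\kappa$ be sufficiently large. Suppose that R1 holds, $K_0\le e^{-4}$, and $\eta_tK_t\le\kappa^2$ for all $t\ge1$. Then there is an interval of rounds on which $K_t>e^{-4}$ and $\sum\eta_t\ge\kappa/3$, and every initial segment $I$ of it satisfies*
$$\sum_{t\in I}\eta_t^{\,q}\le(\log\kappa)^8\sum_{t\in I}(\eta_tK_t)^{q-\gamma}. \tag{8}$$

Both lower bounds follow from (5) and (8).

**Theorem 1.** *Fix $x\in[x_s,1]$ and $z<z_{\rm free}(x)$. There is $\kappa_0$, depending only on $x,z$ and the system parameters, with the following property. For $\kappa\ge\kappa_0$, $\sigma>0$ and $\varepsilon\le\Delta/(10^4U^2)$, every schedule satisfying R1–R2 with*
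$$R\le\kappa^x,\qquad T\le\kappa^zT_0$$
*has risk greater than $\varepsilon$. For schedules with $T_1\ge\dots\ge T_R$, the same conclusion holds for every $z<z_{\rm mono}(x)$.*

### C. A Matching Algorithm

Now normalize $\rho_s=1$. A *split* is a pair $r_1,r_2>0$ with
$$r_1+r_2<1<r_1+r_2+r_1r_2.$$
Algorithm 1 builds a block of rounds whose learning rates sum to $X$. It also assigns each round a weight $a_t$, which will determine its batch size.

> **Algorithm 1: Block$(X,a)$**
> 1. If $X\le1/2$, output one round with rate $X$ and weight $a$, and return.
> 2. Choose a split $(r_1,r_2)$ as a function of $(X,a)$, by the rule in Appendix G.
> 3. Output Block$(r_1X,\ r_1a)$.
> 4. Output one round with rate $(1-r_1-r_2)X$ and weight $a$.
> 5. Output Block$(r_2X,\ a)$.

Joining two blocks by one long step is the composition rule of [6], [7], and our analysis adapts the invariant for primitive schedules in [6]. We keep the joining step strictly below its critical size, which leaves room to absorb noise.

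**Lemma 5 (Noisy blocks).** *Let $H\ge1$, and let all splits belong to a fixed finite family. Run Block$(H,H)$ from $w$ to $w^+$ with full participation, a common rate for all layers, and batch sizes $S_t$. Then, with $C$ depending only on the family,*
$$(1+\rho_cH)\,\mathbb E\|w^+-w_{\rm opt}\|^2\le\mathbb E\|w-w_{\rm opt}\|^2+C\sigma^2\log(2H)\sum_t\frac{a_t^2}{S_t}. \tag{9}$$

Varying the splits controls the number of rounds and their weights together.

**Lemma 6 (Choice of splits).** *Let $m\in\{1,2\}$ and $x,y>0$, and put $\gamma(p)=(1-p/m)x+(p/m)y$. Suppose that $(\gamma(p),\gamma(p)+p)\notin\mathcal A$ for all $p\in[0,m]$. Then, for every $H\ge1$, the splits can be chosen from a finite family independent of $H$ so that Block$(H,H)$ has at most $CH^x$ rounds and $\sum_ta_t^m\le CH^{m+y}$.*

For unrestricted deadlines we take $m=1$ and batch sizes proportional to $a_t$. For equal deadlines we take $m=2$ and repeat a shorter block.

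**Theorem 2.** *Fix $x\in(x_s,1]$ and $z>z_{\rm free}(x)$. Let $\kappa\ge2$, $\varepsilon\le\Delta/2$ and $\ell=\log(\kappa\Delta/\varepsilon)$. There is a schedule satisfying R1–R2 with risk at most $\varepsilon$ and*
$$R\le C\kappa^x\ell,\qquad T\le C(\kappa^zT_0+\kappa^x)\ell^3.$$
*If $z>z_{\rm mono}(x)$, all deadlines and all batch sizes can be taken equal.*

### D. Discussion

Suppose that noise dominates, in the sense that $T_0\ge\kappa$, and that $\Delta/\varepsilon$ lies between $10^4U^2$ and a fixed power of $\kappa$. Both functions in (3) are continuous, so Theorems 1 and 2 match. Table I gives the optimal overhead $T/T_0$, up to $\kappa^{o(1)}$ factors in rounds and time.

**Table I. Optimal time overhead**

| Rounds | Equal or non-increasing deadlines | Unrestricted deadlines |
|---|---|---|
| $\kappa$ | $1$ | $1$ |
| $\kappa^x=\kappa/A$ | $A^{3.6825\ldots}$ | $\kappa^{z_{\rm free}(x)}$, between $A^2$ and $A^{2.6825\ldots}$ |
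| $\kappa^{0.7864\ldots}$ | $\kappa^{0.7864\ldots}$ | $\kappa^{0.5728\ldots}$ |

With about $\kappa$ rounds, deadline optimization gives no polynomial gain over equal deadlines with tuned rates. With fewer rounds it gives a polynomial gain, and the monotonicity constraint of [4, Problem 2] removes that gain. Our schedules give the most time to long steps and to the rounds just before them, whose noise those steps amplify. Such rounds recur throughout training.

The lower bounds allow arbitrary batch sizes, including those given by the single scaling parameter of [4]. They are specific to the update (1), since momentum methods can combine order $\sqrt\kappa$ rounds with the statistical rate, up to logarithms [18]. They do not cover random or data-dependent rates. Requirement R2 is used because empty rounds would themselves randomize the sequence of steps. We have not optimized the dependence on the system parameters.

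## IV. Conclusion

We determined the optimal round–time exponents of layer-wise federated SGD for predetermined schedules satisfying R1–R2. Non-increasing deadlines have the same exponents as equal deadlines. Unrestricted deadlines have a strictly smaller time exponent at every round exponent from the silver threshold up to, but not including, one.

## Appendix

### A. Proof of Proposition 1

Throughout this appendix, $r_2=(1-r_1)/(1+r_1)$.

**The pair $(x_s,x_s)$.** Let $G(r_1)=r_1^{x_s}+r_2^{x_s}$. The sign of $G'(r)$ is that of
$$(x_s-1)\log\frac r{1-r}+(x_s+1)\log(1+r)-\log2.$$
The derivative of this expression has a quadratic numerator, so $G$ has at most three critical points in $(0,1)$.

We have $G=1$ at $0$, at $r_*=\sqrt2-1$ and at $1$. Also $G'(r_*)=0$ by the symmetry $r_1\leftrightarrow r_2$. Rolle's theorem accounts for the other two critical points, so $G-1$ has no further zero. Since $G>1$ near both endpoints, $G\ge1$, with interior equality only at $r_*$.

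**The bound $\gamma+q\le2x_s$.** Put $\alpha=-\log r_2$, $\beta=-\log r_1$ and $\varrho=\beta/\alpha$. The curve is $\sinh\alpha\sinh\beta=1$, and along it $d\alpha/d\beta=-\sinh\alpha$. Define
$$\hat\gamma=\frac{\log(1+1/\varrho)}{\alpha},\qquad \hat q=\frac{\log(1+\varrho)}{\beta}.$$
Then $r_1^{\hat q}+r_2^{\hat\gamma}=1$, and both exponents equal $x_s$ at $\varrho=1$. Differentiation gives
$$\beta^2\frac{d(\hat\gamma+\hat q)}{d\beta}=\varrho^2\sinh\alpha\,\log(1+1/\varrho)-\log(1+\varrho). \tag{10}$$
We show that (10) is nonpositive for $1\le\varrho\le e^{3/2}$.

First, the series of $\operatorname{artanh}$ gives $t/\operatorname{artanh}t\le1-t^2/3$. Since $\tanh^2\alpha+\tanh^2\beta=1$,
$$\frac{d\log\varrho}{d\log\sinh\beta}=\frac{\tanh\alpha}{\alpha}+\frac{\tanh\beta}{\beta}\le\frac53.$$
Hence $\sinh\alpha\le\varrho^{-3/5}$.

Second, write $\varrho=e^{2s}$ with $0<s\le3/4$. The inequality $\varrho^{7/5}\log(1+1/\varrho)\le\log(1+\varrho)$ is equivalent to $\log(2\cosh s)\le s\coth(7s/5)$. The standard bounds $\log\cosh s\le s^2/2-s^4/12+s^6/45$ and $t\coth t\ge1+t^2/3-t^4/45$ give
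$$\log(2\cosh s)\le\log2+\frac{s^2}2-\frac{s^4}{15},\qquad s\coth\frac{7s}5\ge\frac57+\frac{7s^2}{15}-\frac{s^4}{15}.$$
The inequality follows because $5/7-\log2>0.021>s^2/30$. Thus (10) is nonpositive, and $\hat\gamma+\hat q\le2x_s$ on this range.

At $\varrho=e^{3/2}$ we have $\beta\sinh\beta\le\varrho<1.7\sinh1.7$. Therefore $\beta<1.7<\log(1+\varrho)$, and $\hat q>1$.

Now suppose that $\gamma\le q\le1$ and $\gamma+q>2x_s$. Then $q\in(x_s,1]$, so $\hat q=q$ somewhere in the range. At that point $\hat\gamma<\gamma$, which violates (2).

**The value at $x_s$.** The bound just proved gives $z_{\rm free}(x_s)\le2x_s-1$. For the converse, fix a small $\theta>0$ and take
$$\gamma=x_s-(\tfrac12+\theta)p,\qquad q=\gamma+p.$$
This pair lies in $\mathcal A$ for small $p>0$, as we check on three regions.

- Near the endpoints, (2) holds uniformly because both exponents stay bounded away from $1$.
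- Near $r_*$, the left side of (2) increases with $p$.
- On the remaining compact set, $G>1$, and continuity applies.

Its value in (3) at $x=x_s$ is $2x_s-1-2\theta$. Let $\theta\to0$.

**The strict lower bound.** With $p=q-\gamma$, the expression in (3) equals
$$2\,\frac{(1-p)(1-x)-(1-q)}{p}. \tag{11}$$
For each $M>0$, the pair $(\frac12+M\theta,\,1-\theta)$ lies in $\mathcal A$ when $\theta$ is small. Indeed, $r_2\ge(1-r_1)^2$ gives $r_2^\gamma\ge1-(1+2M\theta)r_1$, which proves (2) for $r_1\le e^{-2M}$. Near $r_1=1$ we have $r_2^\gamma\ge r_2^{3/4}\ge1-r_1$. Between these regions, $r_1+\sqrt{r_2}>1$, and continuity applies.

Choosing $2(M+1)(1-x)>1$ makes (11) exceed $2(1-x)$. The same pairs, together with (11), give $z_{\rm free}(1)=0$.

**The remaining claims.** As a supremum of affine functions that is finite at both endpoints, $z_{\rm free}$ is convex and continuous. Its chord is $z_{\rm mono}(x)-(1-x)$.

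Finally, fix a small $\theta>0$. For small $r_1$ we have $r_1+r_2^{(1+\theta)/2}<1$. Hence $1-q$ is bounded away from zero over all pairs in $\mathcal A$ with $p\le\frac12-\theta$. For $x$ near $1$, those pairs make (11) negative. Every other pair gives at most $2(1-x)(1+2\theta)/(1-2\theta)$. This proves the limit. $\square$

### B. Proof of Lemma 1

Choose $\theta\in(0,1/10]$ with $(1+3\theta)/(1-3\theta)\le\lambda$. Below, $\delta$ is sufficiently small in terms of $\theta$. Square brackets denote coordinates.

We first treat one gap, with steps $\eta_1,\dots,\eta_n$ of sum $s\le2/\mu$, followed by a long step $h$. Since $1-a\ge e^{-2a}$ on $[0,3/4]$,
$$D:=\prod_{t\le n}(1-\mu\eta_t)\ge e^{-4}.$$

**A planar trajectory.** Let $v=(\theta,\theta)$ and
$$\mathcal C=\{g\in\mathbb R^2:\ \|g-v\|\le1,\ g[1]\ge\delta,\ g[2]\le0\}.$$
The circular part of its boundary runs from $(\delta,-\beta)$, where $\beta\ge1-2\theta$, to $v+N$, where $N=(\sqrt{1-\theta^2},-\theta)$.

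Set $X_{n+1}=g_{n+1}=(\delta,-\beta)$ and proceed backward. Given $X_{t+1}$, let
$$Y'=X_{t+1}-v+(1+\mu)\eta_tv.$$
If $v+Y'/\|Y'\|$ lies on the arc, take this point as $g_t$ and call the step *regular*. Otherwise take $g_t=v+N$. Define $X_t$ by
$$X_{t+1}=(1-\mu\eta_t)X_t-\eta_tg_t. \tag{12}$$
Equivalently, $Y_t:=X_t-v$ equals $(Y'+\eta_t(g_t-v))/(1-\mu\eta_t)$.

By (12), $X_t[1]>0$, and $X_t[2]$ is negative and nondecreasing in $t$. Also
$$X_1[1]\le(\delta+(1+\theta)s)/D.$$

Adding a multiple of $v$ turns $Y_{t+1}$ counterclockwise toward $v$. Thus the backward construction consists of regular steps followed by steps with $Y_t\in\operatorname{cone}(N,e_2)$.

- In a regular step, $Y_t$ is a positive multiple of $g_t-v$. Moreover $\|Y_t\|\ge\|Y_{t+1}\|\ge1$, because $(1+\mu)\|v\|\le1$. So $X_t-g_t$ is a nonnegative multiple of $g_t-v$.
- In the other steps, $Y_t=aN+a'e_2$ with $a,a'\ge0$. The condition $X_t[2]\le0$ gives $a'\le(a-1)\theta$. So $X_t-g_t\in\operatorname{cone}(N,e_1)$.

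In both cases, each unit vector generating $X_t-g_t$ is an outer normal to $\mathcal C$ at $g_t$ and has inner product at least $1/2$ with $g_t$. Therefore
$$g_t=\operatorname{Proj}_{\operatorname{conv}(\mathcal C\cup\{P\})}X_t\quad\text{for every }\|P\|\le1/2. \tag{13}$$

Next we bound $|X_1[2]|$. During regular steps write
$$Y_t=\zeta_t\big((1,-1)+k_t(1,1)\big)/\sqrt2,$$
so that $k_t\in[-2,1]$ and $0<\zeta_{n+1}\le1$. We have $k_t-k_{t+1}\ge\theta\eta_t/\zeta_{t+1}$, and hence
$$\zeta_t\le\frac{\zeta_{t+1}+\eta_t}{1-\mu\eta_t}\le\frac{\zeta_{t+1}e^{(k_t-k_{t+1})/\theta}}{1-\mu\eta_t}.$$
In the other steps $g_t[2]=0$. It follows that $|X_1[2]|\le M:=3e^{3/\theta+4}$.

**A planar function.** Put
$$o=\big(\tfrac98\delta h+\tfrac1{100}\delta s,\ -X_1[2]\big).$$
Requirement R1 and $\mu s\le2$ give $\mu o[1]\le7\delta/8$. Also $\|\mu o\|\le1/2$. Let $\varphi$ have gradient
$$\nabla\varphi(w)=\operatorname{Proj}_{\operatorname{conv}(\mathcal C\cup\{\mu o\})}(w-o)-\mu o.$$
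It is convex and $1$-smooth, since projection onto a closed convex set is the gradient of such a function.

If $w[1]\le o[1]-32M/\delta$ and $w[2]\ge0$, then every $g\in\mathcal C$ satisfies
$$\langle w-o-\mu o,\ g-\mu o\rangle\le-\frac{32M}{\delta}\cdot\frac\delta8+2M\cdot2=0.$$
Thus $\nabla\varphi(w)=0$ at such points.

By (12) and (13), gradient descent on $\varphi+\frac\mu2\|\cdot\|^2$ follows the points $o+X_t$. It starts at $(A,0)$, where
$$A\le(1+3\theta)(s+2\delta h)/D.$$
After the long step it reaches
$$(A',A'')=o+(h+\mu h-1)(-\delta,\beta).$$
We have $A'\ge0$ and $A''\ge(1-3\theta)h$. Also $h\ge\delta^{-3}$ and $A=O(o[1]/\delta)$ with an absolute constant. For small $\delta$, these facts imply:

1. $A''/A\ge Dh/(\lambda(s+2\delta h))$.
2. Before the long step, both coordinates are nonnegative, and the second is at most $M\le\delta^2A''$.
3. $\nabla\varphi(w)=0$ whenever $w[1]\le\max\{A',\delta^2A\}$ and $w[2]\ge0$.

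**Joining the functions.** Take a chain attaining (4), and construct $\varphi_i,A_i,A_i',A_i''$ for its $i$th gap. Set $\alpha_1=\tau/A_1$ and $\alpha_{i+1}=\alpha_iA_i''/A_{i+1}$. On $\mathbb R^{k+1}$ define
$$f(w)=\frac\mu2\|w\|^2+\sum_{i=1}^k\alpha_i^2\,\varphi_i\big((w[i],w[i+1])/\alpha_i\big).$$
Each coordinate occurs in at most two summands, so $f$ is $3$-smooth. It is $\mu$-strongly convex, and property 3 gives $\nabla f(0)=0$.

By induction on the steps, only summand $i$ has a nonzero gradient during gap $i$ and its long step. For $j<i$, we have $0\le w[j]\le\alpha_jA_j'$ and $w[j+1]\ge0$, so property 3 applies. For $j>i$, we have $w[j]\le\delta^2\alpha_jA_j$ by property 2, and $w[j+1]=0$, so it applies again.

After the last long step of the chain, only the quadratic term acts. Multiplying the bounds in property 1 shows that the last coordinate ends at a value of at least $\tau K_t$. $\square$

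### C. Proof of Lemma 2

Give all users the same objective. On layers $2,\dots,L$, use $\frac\mu2\|\cdot\|^2$ started at $0$. Let $\mathcal G$ be the event in R2.

Apply Lemma 1 with $t=0$ and $\tau=\sqrt\Delta$, without noise. The risk is at least $\frac12\Delta\min\{K_0^2,1\}$. Hence $K_0^2\le2\cdot10^{-4}<e^{-8}$.

For the second claim, choose for each $t$ a user $u_t$ and an integer $k_t$ such that
$$\Pr\big(\mathcal G,\ u_t\in\mathcal U_t^1,\ |\mathcal U_t^1|=k_t\big)\ge\frac1{2U^2}.$$
Write $S_t=S_t^{u_t}$. User $u_t$ finishes with probability at most $P_{u_t}T_t/S_t$, so $S_t\le2U^2P_{u_t}T_t$.

Let the first layer carry the direct sum of the functions of Lemma 1 for $t=1,\dots,R$, with
$$\tau_t=\frac{\eta_t\sigma}{k_t\sqrt{S_t}}.$$
Start each summand at its minimizer. Add one coordinate $c$ with objective $\mu c^2/2$ and initial value $\sqrt\Delta$. On $\mathcal G$, this coordinate takes distinct deterministic values $c_1>c_2>\cdots$, so it identifies the round.

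When user $u_t$ is queried at a point with $c=c_t$, each sample gradient has additive noise in the first coordinate of summand $t$. The noise equals each of $\pm\sigma\sqrt{S_t}$ with probability $1/(2S_t)$, and is zero otherwise. All other sample gradients are exact. This satisfies A2.

With probability $\frac12(1-1/S_t)^{S_t-1}\ge1/(2e)$, exactly one sample in the batch is noisy and its sign is negative. Thus, with probability at least $1/(11U^2)$, the event $\mathcal G$ holds and round $t$ moves summand $t$ to $\tau_te_1$. That summand then contributes at least $\tau_t^2K_t^2$ to the final squared error.

Put $V=\sum_t\tau_t^2K_t^2$. Since $\min\{a,\Delta\}\ge a\min\{1,\Delta/V\}$ for $0\le a\le V$, the risk is at least $\min\{V,\Delta\}/(11U^2)$. Therefore $V\le11U^2\varepsilon$. The bounds on $k_t$ and $S_t$ now give (5). $\square$

### D. Proof of Lemma 3

We use induction on $n$. It suffices to treat $(i,k)=(0,n)$ with $y_0>0$, and the case $n=1$ is trivial.

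Fix the $b_l$ and $y_0$. Constraints (6) define a polyhedron of vectors $(y_1,\dots,y_{n-1})$ in the nonnegative orthant. Each of its points is a convex combination of vertices plus a nonnegative vector. The right side of (7) is concave and nondecreasing, so we may assume that we are at a vertex.

**Some coordinate is zero.** Let $j$ be the first index with $y_j=0$. Constraint $(j-1,j+1)$ gives $b_{j+1}\le b_j$. Delete $y_j$ and $b_{j+1}$.

In the sums of the remaining constraints, only zero terms disappear, and $\lambda b_{j+1}y_{j+1}$ is replaced by $\lambda b_jy_{j+1}$. So (6) still holds. The right side of (7) is unchanged, and its left side does not decrease. The induction hypothesis applies.

**All coordinates are positive.** At least $n-1$ constraints with $k-i\ge2$ are tight. Regard them as chords of a polygon with vertices $0,\dots,n$.

No two tight chords cross. To see this, let $i<j<k<l$. There are $a,a'>0$ with
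$$d(i,k)=d(j,k)+a,\qquad d(j,l)=d(j,k)+a',\qquad d(i,l)=d(j,k)+a+a'.$$
Consequently
$$d(i,k)\,d(j,l)=d(j,k)\,d(i,l)+aa'>(b_ky_i)(b_ly_j),$$
so $(i,k)$ and $(j,l)$ cannot both be tight.

The polygon has at most $n-2$ noncrossing diagonals. The tight chords must therefore be the side $(0,n)$ and the diagonals of a triangulation. The sides $(i,i+1)$ are always tight.

Let $m$ be the apex of the triangle on $(0,n)$. Its three sides are tight, so
$$b_ny_0=b_my_0+\lambda b_my_m+b_ny_m.$$
Thus $r_1=b_m/b_n$ and $r_2=y_m/y_0$ lie on the curve in (2). By the induction hypothesis on $(0,m)$ and $(m,n)$, the right side of (7) is at least
$$b_m^qy_0^\gamma+b_n^qy_m^\gamma=b_n^qy_0^\gamma(r_1^q+r_2^\gamma)\ge b_n^qy_0^\gamma.\qquad\square$$

### E. Proofs of Lemma 4 and Theorem 1

**Choosing the interval.** Let $t_*$ be the last index with $K_{t_*}\le e^{-4}$. The chain with $k=0$ shows that $\sum_{t>t_*}\eta_t\ge2/\mu$. Take the rounds after $t_*$ until their rates first sum to at least $1/\mu$. By R1, this sum is at most $2/\mu$. Renumber these rounds $1,\dots,n$, with $t_*$ numbered $0$.

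For $0\le t\le n$, let $1/y_t$ be the maximum in (4), without the prefactor, over chains that stay within $\{0,\dots,n\}$. Then
$$y_t=\min\Big\{1,\ \min_{t<j\le n,\ j\text{ long}}\frac{\lambda y_j}{\eta_j}\Big(2\delta\eta_j+\sum_{t<l<j}\eta_l\Big)\Big\}. \tag{14}$$

If the maximizing chain has $k\ge1$, continue it from its last index $j$ by a chain attaining $K_j>e^{-4}$. The prefactor accumulated within the interval is at least $e^{-4}$, so $K_t\ge e^{-8}/y_t$. If instead $k=0$, then $y_t=1$. In both cases,
$$y_0\ge e^{-4},\qquad 1/y_t\le e^8K_t\quad(1\le t\le n). \tag{15}$$

**Verifying (6).** Let $\bar\eta_t=\eta_t$ for short rounds and $\bar\eta_t=2\delta\eta_t$ for long rounds. Put $b_t=\bar\eta_t/y_{t-1}$.

For a short round, (14) gives $y_{t-1}\ge y_t$. For a long round it gives $y_{t-1}=2\delta\lambda y_t$, because every other candidate is at least $y_t$. Hence $\eta_t=b_ty_{t-1}$ for short rounds and $\eta_t=\lambda b_ty_t$ for long ones.

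The candidate attaining $y_{k-1}$ in (14) is either $1$ or has its parenthesis at least $\bar\eta_k$. Using the same candidate for $y_i$, where $i<k$, gives
$$\frac{y_i}{y_{k-1}}\le1+\frac1{\bar\eta_k}\sum_{i<l<k}\eta_l.$$
Multiplying by $\bar\eta_k$ proves (6).

**Summing over an initial segment $I$.** Put $p=q-\gamma$ and
$$\Sigma=\sum_{t\in I\text{ short}}b_t^qy_{t-1}^\gamma,\qquad \Lambda=\sum_{t\in I\text{ long}}b_t^qy_t^\gamma.$$
For long rounds, (15) gives $e^{-8}\kappa^{-2}\le y_t\le1$. These values therefore fall into $J=O(\log\kappa)$ dyadic classes.

For each long $k\in I$, let $i(k)$ be the preceding long index in its class, or $0$ if there is none. Then $y_k\le e^4y_{i(k)}$, and the intervals $(i(k),k]$ are disjoint within each class. Applying (7) on these intervals gives
$$\Lambda\le e^4J\big(\Sigma+(2\delta\lambda)^\gamma\Lambda\big).$$
Since $\delta^\gamma=(\log\kappa)^{-2}$, we obtain $\Lambda\le2e^4J\Sigma$ for large $\kappa$.

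As $y_t\le1$ and $\gamma\le q$, we have $\sum_I\eta_t^q\le\Sigma+\lambda\Lambda$. On the other hand, (15) gives
$$\Sigma=\sum_{t\in I\text{ short}}\eta_t^qy_{t-1}^{-p}\le e^8\delta^{-3\gamma}\sum_{t\in I}(\eta_tK_t)^p.$$
The combined factor is $O((\log\kappa)^7)$, which proves Lemma 4. $\square$

**Proof of Theorem 1.** We first note a stability property. If $(\gamma,q)\in\mathcal A$ and $0<\theta<1$, then $(\theta\gamma,\theta q)\in\mathcal A_\lambda$ for some $\lambda\in(1,2]$. For small $r_1$, this follows from $r_1^{\theta q}\ge r_1^\theta\ge3r_1\ge1-r_2$, and small $r_2$ is symmetric. On the remaining compact set, the inequality is strict at $\lambda=1$ and persists for nearby $\lambda$.

Suppose that schedules contradicting the theorem exist for arbitrarily large $\kappa$. For a fixed pair in $\mathcal A_\lambda$, choose $\delta$ as in Lemma 4. By Lemma 2 and the Cauchy–Schwarz inequality,
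$$\sum_t\eta_tK_t\le\big(CT\varepsilon/\sigma^2\big)^{1/2}\le C\kappa^{1+z/2}.$$
Since $z<1$, Lemma 4 applies. Below, $\lesssim$ hides constants and powers of $\log\kappa$, and sums run over its interval.

*Unrestricted deadlines.* By stability, we can choose $(\gamma,q)\in\mathcal A_\lambda$ with $p=q-\gamma>0$ and $z<2(x-(x-\gamma)/p)$. Subadditivity, (8) and Hölder's inequality give
$$\kappa^q\lesssim\sum_t\eta_t^q\lesssim R^{1-p}\Big(\sum_t\eta_tK_t\Big)^p\lesssim\kappa^{(1-p)x+p(1+z/2)}.$$
Comparing exponents contradicts the choice of the pair.

*Non-increasing deadlines.* By Proposition 1 and stability, choose $(q,q)\in\mathcal A_\lambda$ with $z<q(1-x)/(1-q)$. The $t$th round of the interval has deadline at most $T/t$. Hence (5) gives
$$\sum_tt\,\eta_t^2\lesssim\kappa^{2+z}.$$
For some $N\le R$, the rounds with $N\le t<2N$ have rates summing to $\gtrsim\kappa$. On those rounds, $\sum\eta_t^q\lesssim N$ by (8), and $\sum\eta_t^2\lesssim\kappa^{2+z}/N$. Hölder's inequality yields
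$$\kappa^{2-q}\lesssim\Big(\sum\eta_t^q\Big)\Big(\sum\eta_t^2\Big)^{1-q}\lesssim\kappa^{xq+(2+z)(1-q)}.$$
Thus $z\ge q(1-x)/(1-q)$, again a contradiction. $\square$

### F. Proof of Lemma 5

Under full participation,
$$w_{t+1}=w_t-\eta_t(\nabla F(w_t)+\xi_t),$$
where the $\xi_t$ are martingale differences with $\mathbb E\|\xi_t\|^2\le\sigma^2/S_t$.

For a block of size $X$ from $w$ to $w^+$, put $g^+=\nabla F(w^+)$ and $\Xi=\sum\eta_t\xi_t$. We construct a random variable $W$ such that, on every sample path and for all $v$,
$$2X(F(w^+)-F(v))+\|w^+-v\|^2+X^2\|g^+\|^2\le\|w-v\|^2+2\langle\Xi,v-w\rangle+W. \tag{16}$$

**One step of size $X\le1/2$.** Let $g=\nabla F(w)$. Convexity and smoothness give $F(w)-F(v)\le\langle g,w-v\rangle$ and
$$F(w^+)-F(w)\le\langle g^+,w^+-w\rangle-\tfrac12\|g^+-g\|^2.$$
These imply (16) with remainder $X^2\|g+\xi-g^+\|^2-X\|g^+-g\|^2$. This is at most $W:=2X^2\|\xi\|^2$.

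**Joining two blocks.** This step uses only convexity, so we may rescale to $X=1$. Let $h=1-r_1-r_2$. Suppose that the first block ends at $w^\circ$. Let $g=\nabla F(w^\circ)$, and let $\xi$ be the noise of the joining step. Using subscripts $1,2$ for the two blocks, put
$$\bar w=w^\circ-hg,\qquad d=w^+-w^\circ,\qquad \Xi'=h\xi+\Xi_2.$$

The first block and convexity give
$$2(1-r_2)(F(w^\circ)-F(v))+\|\bar w-v\|^2+(r_1^2-h^2)\|g\|^2\le\|w-v\|^2+2\langle\Xi_1,v-w\rangle+W_1. \tag{17}$$
The second block starts at $\bar w-h\xi$, so it gives
$$2r_2(F(w^+)-F(v))+\|w^+-v\|^2+r_2^2\|g^+\|^2\le\|\bar w-v\|^2+2\langle\Xi',v-\bar w\rangle+W', \tag{18}$$
where $W'=W_2+h^2\|\xi\|^2+2h\langle\Xi_2,\xi\rangle$.

Define the positive multipliers
$$c_1=\frac{1-r_2}{r_2(1-r_1)},\qquad c_2=\frac{(1-r_2)(1-r_1-r_1r_2)}{r_2^2(1-r_1)},\qquad c_3=\frac{r_1(1-r_2)}{1-r_1}.$$
By the definition of a split, $c_0:=c_1-c_2>0$. Direct expansion gives
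$$1+c_1+c_2=r_2^{-2},\qquad c_1r_2-c_3=1-r_2,$$
$$c_3-c_2h=c_0(1-r_1),\qquad r_1^2-h^2/r_2^2=c_0(1-r_1)^2.$$

Add the following inequalities:

- (17) and (18);
- $c_1$ times (18) at $v=w^\circ$;
- $c_2$ times (18) at $v=w^+$;
- $2c_3$ times $F(w^\circ)-F(w^+)+\langle g,d\rangle\le0$.

The four identities turn this sum into (16), with remainder
$$W_1+r_2^{-2}W'+2\big\langle\Xi',\,w-\bar w+c_1hg+c_2(d+hg)\big\rangle-c_0\|d+(1-r_1)g\|^2.$$
Completing the square bounds this remainder by
$$W:=W_1+r_2^{-2}W'+\frac{c_2^2}{c_0}\|\Xi'\|^2+2\big\langle\Xi',\,w-\bar w+(c_1h-c_2r_2)g\big\rangle.$$
The last inner product has mean zero, because its second argument is determined before the joining step. The same is true of $\langle\Xi_2,\xi\rangle$, because $\xi$ precedes the second block. In the original scale, therefore,
$$\mathbb EW\le\mathbb EW_1+r_2^{-2}\,\mathbb EW_2+C\sigma^2\sum_{t\text{ in the block}}\eta_t^2/S_t. \tag{19}$$

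**Summing over the recursion.** For a call Block$(X,a)$, put $\omega=a/X$. Its two recursive calls have ratios $\omega$ and $\omega/r_2$. Hence every round within the call satisfies $\omega\eta_t\le a_t$.

Multiply (19) by $\omega^2$ and sum over all calls. Each round belongs to $O(\log(2H))$ calls, so the initial call has
$$\mathbb EW\le C\sigma^2\log(2H)\sum_ta_t^2/S_t.$$
Taking $v=w_{\rm opt}$ in (16) and using strong convexity proves (9). $\square$

### G. Proofs of Lemma 6 and Theorem 2

**Proof of Lemma 6.** For every $p\in[0,m]$, some point on the curve $r_1+r_2+r_1r_2=1$ satisfies
$$r_1^{\gamma(p)+p}+r_2^{\gamma(p)}<1. \tag{20}$$
If $\gamma(p)+p\le1$, this is the hypothesis. Otherwise it holds for small $r_1$.

Increasing $r_1$ slightly gives a split that still satisfies (20). By compactness, there are $\theta\in(0,1/2)$ and a finite family of splits such that, for every $p$, some member makes the left side of (20) at most $1-2\theta$.

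Put $\tau=(x-y)/m$, so that $\gamma(p)=x-p\tau$. For a call Block$(X,a)$, define
$$Z=\log\frac{a}{X^\tau H^{1-\tau}},\qquad \psi(Z)=M\log(1+e^{mZ/M}),\qquad \Psi=X^xe^{\psi(Z)},$$
where $M$ is a large constant. The rule in step 2 of Algorithm 1 is to set $p=\psi'(Z)\in(0,m)$ and choose the member of the family that minimizes the left side of (20).

The two recursive calls change $Z$ by $(1-\tau)\log r_1$ and by $-\tau\log r_2$. Since $0\le\psi''\le1/M$, their potentials satisfy
$$\Psi_1+\Psi_2\le e^{C/M}\big(r_1^{\gamma(p)+p}+r_2^{\gamma(p)}\big)\Psi\le(1-\theta)\Psi$$
for sufficiently large $M$. The initial call has $Z=0$. Thus the potentials of all calls sum to at most $2^MH^x/\theta$.

Each call outputs one round of its own, and its size $X$ is bounded below by a positive constant. Moreover,
$$\Psi\ge X^x,\qquad \Psi\ge X^xe^{mZ}=X^ya^mH^{x-y-m}.$$
Summing these two inequalities over all calls proves the two claims. $\square$

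**Proof of Theorem 2.** Assume full participation for the moment. For $1\le H\le\kappa$, repeat Block$(H,H)$ a total of $\lceil2(\kappa/H)\log(4\Delta/\varepsilon)\rceil$ times. All rates lie in $(0,\kappa/4]$, so R1 holds. By (9), the final mean squared error is at most
$$\frac\varepsilon4+C\ell\,\frac{\kappa\sigma^2}{H}\sum_{t\text{ in one block}}\frac{a_t^2}{S_t}. \tag{21}$$

*Unrestricted deadlines.* Take $H=\kappa$, $m=1$ and $y=z/2$. The hypothesis of Lemma 6 holds at $p=0$ because $x>x_s$. It holds for $p>0$ because membership in $\mathcal A$ would give $z_{\rm free}(x)\ge z$.

Hence $R\le C\kappa^x\ell$ and $\sum_ta_t\le C\kappa^{1+z/2}$. With a large enough constant, the batch sizes
$$S_t=\Big\lceil C\ell\sigma^2\varepsilon^{-1}a_t\sum_ja_j\Big\rceil$$
make (21) at most $\varepsilon/2$.

*Equal deadlines.* Take $x'\in(x_s,x)$ and $y>0$ such that
$$\frac{(x'+y)(1-x)}{1-x'}\le z.$$
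This is possible because $z>z_{\rm mono}(x)$. Apply Lemma 6 with $m=2$ and $x'$ in place of $x$. Its hypothesis follows from Proposition 1, since $2\gamma(p)+p>2x_s$.

Set $H=\kappa^{(1-x)/(1-x')}$. Then $R\le C\ell\kappa H^{x'-1}=C\ell\kappa^x$. The common batch size
$$S=\lceil C\ell\kappa H^{1+y}\sigma^2/\varepsilon\rceil$$
makes (21) at most $\varepsilon/2$.

In both cases, the batch sizes of all rounds sum to at most $R+C\ell^2\kappa^zT_0$. Finally, set
$$T_t=\max_uB_u+\frac{LS_t}{\min_uP_u}\log\frac{4RUL\Delta}{\varepsilon}.$$
These deadlines are equal when the batch sizes are equal. By a union bound over the $RUL$ layer computations, all users finish all rounds except with probability at most $\varepsilon/(4\Delta)$. This gives R2.

The completion event is independent of the samples, so the risk is at most $\varepsilon/2+\varepsilon/4$. Summing the deadlines gives $T\le C(\kappa^zT_0+\kappa^x)\ell^3$. $\square$
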